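\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\sample}{\mathcal{D}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\empRisk}{\hat{\mathcal{R}}}
\newcommand{\excess}{\mathcal{E}}
\newcommand{\opt}{\mathbb{O}}
\newcommand{\Ens}{\mathbf{Ens}}
\newcommand{\Lip}{\Lambda_{\mathrm{Lip}}}
\newcommand{\Lqc}{\Lambda_{\mathrm{qc}}}
\newcommand{\Ccn}{C_{\mathrm{cn}}}
\newcommand{\CB}{C_{\mathrm{B}}}

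\begin{document}

\title{An elementary proof of the excess risk bound for compressive ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the high probability excess risk bound of Reeve and Kab\'an for ensembles of empirical risk minimisers trained on randomly compressed data. The bound is recovered in full under the original assumptions, with explicit constants. In place of local Rademacher complexities we study a product with one factor for each observation. Symmetrisation shows that its expectation is at most a constant multiple of a covering number. The inequality of arithmetic and geometric means shows that it is exponentially large whenever an empirical risk minimiser predicts poorly. Together these facts give a moment bound for each member of the ensemble, which passes to the average by convexity.
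\end{abstract}

\section{Introduction}

In compressive learning, high-dimensional features are replaced by a random low-dimensional sketch before a predictor is fitted \citep{Calderbank}. Since a single sketch may be unlucky, it is natural to draw several and combine the resulting predictors \citep{Durrant,Cannings}. \citet[Theorem 2]{RK} proved a general guarantee for such ensembles when the members are empirical risk minimisers (ERM). It holds with high probability, covers every ensemble size, and does not involve the dimension of the original features. From it they deduced nearly minimax-optimal rates for compressive classification and regression. A proof of this guarantee must deal with two difficulties.

Firstly, each member must be shown to learn at the fast rate allowed by a Bernstein-Tsybakov condition. The established route passes through Talagrand's concentration inequality and localisation \citep{BBM,MN}. \citet{RK} follow this route. They combine a concentration bound of \citet{BBM} with the contraction inequality, peeling over variance levels, a fixed point argument and Dudley's entropy integral. Lighter methods have been developed in other settings, including offset and shifted processes \citep{LRS,ZH}. The closest to ours are those of \citet[Lemma 1]{GSZ}, who prove an exponential inequality for a randomly swapped pair of numbers, and \citet[Lemma 21]{LHJ}, who combine such a two-point inequality with a cover of a doubled sample to obtain a uniform Bernstein inequality. We also swap pairs in a doubled sample. However, we apply the swaps to a product of linear factors, whose average can be computed exactly. We therefore need neither a two-point inequality nor a uniform Bernstein inequality.

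Secondly, all members are trained on the same sample, and a union bound over them would deteriorate as the ensemble grows. \citet[Lemma 10]{RK} observed that Jensen's inequality avoids this loss when it is applied to exponential moments. To reach those moments they linearise a tail bound and integrate it, and afterwards they optimise over a grid of tuning parameters. We keep their idea of averaging moments. Our estimate for a single member is already a moment bound, so the surrounding steps are not needed.

\subsection{Overview of contributions}

Our contribution is a simpler proof of the general upper bound of \citet{RK}, which we state with explicit constants as Theorem \ref{thm:main}. The proof has two main ingredients.
\begin{itemize}
\item For a fixed function $q$, the product $\prod_{j}\{1+q(Z_j)-P(q)\}$ over an i.i.d.\ sample from $P$ has mean one. We show that if $q$ is chosen from a class after seeing the sample, then the mean is at most $e$ times a covering number (Lemma \ref{lem:product}).
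\item We take $q$ to be an exponential of the difference in loss between a fixed comparator and the ERM. Minimising the empirical risk makes the geometric mean of the $q(Z_j)$ at least one, whilst a large excess risk makes $P(q)$ less than one. The product is then exponentially large, which yields a moment bound on the excess risk (Proposition \ref{prop:member}).
\end{itemize}

The individual devices are not new. Swapping with a ghost sample goes back to \citet{VC}, and covers of $2n$ points at a scale of order $1/n$ are used by \citet{MP}. The product is the capital process from the literature on betting \citep{WSR}, which \citet{JJKO} use to derive PAC-Bayes bounds. Exponentiated loss differences are central to the analyses of \citet{Zhang} and \citet{vanErven}. No result from any of these works is assumed below.

\section{Problem setting}

We adopt the setting of \citet{RK}. The feature space $\X$ and the target space $\Y$ are complete separable metric spaces, and predictions lie in a compact metric space $(\V,d_{\V})$. Let $P$ be a Borel probability distribution on $\Z:=\X\times\Y$, and write $P(g):=\int g\,dP$. The sample $\sample=(Z_j)_{j\in[n]}$ consists of independent draws $Z_j=(X_j,Y_j)$ from $P$, where $[n]:=\{1,\ldots,n\}$. For a measurable loss $\loss:\V\times\Y\to[0,\infty)$, the risk, empirical risk and excess risk of a measurable predictor $\phi:\X\to\V$ are
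\[
\risk(\phi):=\int\loss(\phi(x),y)\,dP(x,y),\qquad
\empRisk(\phi):=\frac1n\sum_{j\in[n]}\loss(\phi(X_j),Y_j),\qquad
\excess(\phi):=\risk(\phi)-\risk(\phi^*).
\]
Here $\phi^*$ is a Bayes optimal predictor, so $\excess(\phi)\geq 0$. We put $\log_+(x):=\max\{\log x,1\}$.

\subsection{Ensembles of compressive empirical risk minimisers}

Fix $k,m\in\N$, a distribution $\nu_k$ over measurable maps $A:\X\to\R^k$, a class $\Fk$ of measurable functions $f:\R^k\to\V$, and a measurable combination rule $\Ens:\V^m\to\V$. The learner draws $(A_i)_{i\in[m]}\sim\nu_k^{\otimes m}$ independently of $\sample$. For each $i\in[m]$ it fits $\hat f_i\in\Fk$ to the compressed sample $((A_i(X_j),Y_j))_{j\in[n]}$ by empirical risk minimisation. It then returns
\[
\hat\phi_{n,k,m}(x):=\Ens\bigl(\hat f_1(A_1(x)),\ldots,\hat f_m(A_m(x))\bigr).
\]
The minimisation may be inexact, and we record its errors as
\[
\opt_i:=\empRisk(\hat f_i\circ A_i)-\inf_{f\in\Fk}\empRisk(f\circ A_i)\geq 0,
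\qquad
\opt:=\frac1m\sum_{i\in[m]}\opt_i .
\]
As usual, $\hat f_i(A_i(x))$ is taken to be jointly measurable in $(\sample,A_i,x)$, and the infima over $\Fk$ here and in Section \ref{sec:compressibility} are taken to be measurable.

\section{Framework and main upper bound}

This section recalls the assumptions and the compressibility function of \citet{RK}, and then states the bound.

\subsection{Assumptions}

Throughout, $b,\Lip,\Lqc,\beta,\Ccn,\CB\geq1$ and $\alpha\in[0,1]$ are constants. The first three assumptions concern the loss and the combination rule.

\begin{assumption}[Bounded loss function]\label{as:bounded}
The loss $\loss$ takes values in $[0,b]$.
\end{assumption}

\begin{assumption}[Lipschitz loss function]\label{as:lipschitz}
For each $y\in\Y$, the map $v\mapsto\loss(v,y)$ is $\Lip$-Lipschitz with respect to $d_\V$.
\end{assumption}

\begin{assumption}[Quasi-convexity]\label{as:quasi}
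Any measurable predictors $\phi_1,\ldots,\phi_m$, combined pointwise, satisfy $\excess(\Ens(\phi_1,\ldots,\phi_m))\leq\frac{\Lqc}{m}\sum_{i\in[m]}\excess(\phi_i)$.
\end{assumption}

The remaining two limit the capacity of $\Fk$ and the noise in $P$.

\begin{assumption}[Covering number condition]\label{as:cover}
For every integer $s>k$, all $u_1,\ldots,u_s\in\R^k$ and every $\epsilon\in(0,1]$, there is a set $\Fk'\subseteq\Fk$ with at most $(\beta s/\epsilon)^{\Ccn k}$ elements such that each $f\in\Fk$ has some $f'\in\Fk'$ with
\[
\frac1s\sum_{j\in[s]}d_\V\bigl(f(u_j),f'(u_j)\bigr)^2\leq\epsilon^2 .
\]
\end{assumption}

\begin{assumption}[Bernstein-Tsybakov condition]\label{as:bernstein}
Every measurable predictor $\phi$ satisfies
\[
\int\bigl\{\loss(\phi(x),y)-\loss(\phi^*(x),y)\bigr\}^2\,dP(x,y)\leq\CB\cdot\excess(\phi)^\alpha .
\]
\end{assumption}

The original form of Assumption \ref{as:cover} is stated for all $\epsilon>0$. Restricting to $\epsilon\leq1$ only weakens the hypothesis.

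\subsection{Compressibility}\label{sec:compressibility}

The approximation error $a(A)$ of a compression $A$, and the compressibility function $\psi_P$, are given by
\[
a(A):=\inf_{f\in\Fk}\excess(f\circ A)\in[0,b],
\qquad
\psi_P(k):=\E_{A\sim\nu_k}[a(A)] .
\]

\subsection{Main upper bound}

For the rest of the paper we write
\[
K:=\max\{b,\CB\},\qquad N:=(2\beta\Lip n^3)^{\Ccn k}.
\]

\begin{theorem}[Excess risk of compressive ensembles]\label{thm:main}
Let Assumptions \ref{as:bounded}--\ref{as:bernstein} hold, and let $n,k,m\in\N$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\sample$ and $(A_i)_{i\in[m]}$,
\begin{equation}\label{eq:explicit}
\excess(\hat\phi_{n,k,m})\leq\Lqc\left\{4\psi_P(k)+34K\left(\frac{\log(8N/\delta)}{n}\right)^{\frac1{2-\alpha}}+\frac{2b\log(2/\delta)}{m}+2\opt\right\}.
\end{equation}
In particular, if $\opt\leq\psi_P(k)$, then with probability at least $1-\delta$,
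\begin{equation}\label{eq:original}
\excess(\hat\phi_{n,k,m})\leq C\left\{\psi_P(k)+\left(\frac{k\log_+(n)+\log_+(1/\delta)}{n}\right)^{\frac1{2-\alpha}}+\frac{\log_+(1/\delta)}{m}\right\},
\end{equation}
where $C:=34\Lqc K\Ccn\{4+\log(\beta\Lip)\}$.
\end{theorem}

The bound \eqref{eq:original} is Theorem 2 of \citet{RK}. The condition on $\opt$ is their standing convention that the compressibility term dominates the optimisation error, and it is automatic for exact minimisers. The bound \eqref{eq:explicit} requires no such condition.

\section{Proof of the general upper bound}

The first stage of the proof bounds the mean of a product over the sample (Section \ref{sec:product}). The second stage turns this into a moment bound for one member of the ensemble (Section \ref{sec:member}). We then average over the members (Section \ref{sec:complete}). We shall repeatedly use
\begin{equation}\label{eq:exp}
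1+t\leq e^t\quad\text{for }t\in\R,\qquad\qquad e^t\leq1+t+t^2\quad\text{for }|t|\leq1 .
\end{equation}

\subsection{A product inequality for data-dependent functions}\label{sec:product}

A \emph{data-dependent element} of a class $\Q$ is a function $\hat q\in\Q$ selected on the basis of $\sample$, with $(\sample,z)\mapsto\hat q(z)$ measurable. In $P(\hat q)$ we integrate over $z$ and hold $\sample$ fixed.

\begin{lemma}[Product inequality]\label{lem:product}
Let $\Q$ be a class of measurable functions $q:\Z\to[1/2,3/2]$. Suppose that for any $2n$ points of $\Z$ there is a set $\Q'\subseteq\Q$ with at most $N$ elements, such that each $q\in\Q$ is within $1/(2n)$ of some $q'\in\Q'$ at all of these points. Then every data-dependent element $\hat q$ of $\Q$ satisfies
\[
\E\prod_{j\in[n]}\bigl\{1+\hat q(Z_j)-P(\hat q)\bigr\}\leq eN .
\]
\end{lemma}

\begin{proof}
Let $(Z_j')_{j\in[n]}$ be an independent copy of $\sample$. For $\sigma\in\{-1,+1\}^n$, let $\hat q_\sigma$ be the function selected when $Z_j$ is replaced by $Z_j'$ for each $j$ with $\sigma_j=-1$. For every $\sigma$,
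\begin{align*}
\E\prod_{j\in[n]}\bigl\{1+\hat q(Z_j)-P(\hat q)\bigr\}
&=\E\prod_{j\in[n]}\bigl\{1+\hat q(Z_j)-\hat q(Z_j')\bigr\}\\
&=\E\prod_{j\in[n]}\bigl\{1+\sigma_j\bigl(\hat q_\sigma(Z_j)-\hat q_\sigma(Z_j')\bigr)\bigr\}.
\end{align*}
The first equality follows by integrating out the $Z_j'$. The second holds because exchanging $Z_j$ with $Z_j'$ preserves the joint distribution.

Now fix the $2n$ points and choose $\Q'$ for them, noting that $\Q'$ does not depend on $\sigma$. All factors are non-negative, so the last product is at most
\[
\sum_{q\in\Q'}\ \prod_{j\in[n]}\Bigl\{1+\frac1n+\sigma_j\bigl(q(Z_j)-q(Z_j')\bigr)\Bigr\}.
\]
The average of this expression over $\sigma\in\{-1,+1\}^n$ equals $|\Q'|(1+1/n)^n\leq eN$. Since this bound holds for every value of the $2n$ points, the lemma follows.
\end{proof}

\subsection{Moment bound on the error of a compressive empirical risk minimiser}\label{sec:member}

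\begin{prop}[Error of a single compressive ERM]\label{prop:member}
Let Assumptions \ref{as:bounded}, \ref{as:lipschitz}, \ref{as:cover} and \ref{as:bernstein} hold, and suppose that $k<2n$. Given $r\in(0,1]$ and $i\in[m]$, put
\[
\lambda:=\frac{r^{1-\alpha}}{8K},\qquad
\Delta_i:=\max\Bigl\{0,\ \tfrac12\excess(\hat f_i\circ A_i)-a(A_i)-r-\opt_i\Bigr\}.
\]
Then $\E\bigl[(1+\lambda\Delta_i)^n\bigr]\leq4N$.
\end{prop}

To bound the product in Lemma \ref{lem:product} from below we use the classical superadditivity of the geometric mean.

\begin{lemma}\label{lem:gm}
If $t_1,\ldots,t_n>0$ and $c\geq0$, then $\prod_{j\in[n]}(t_j+c)^{1/n}\geq\prod_{j\in[n]}t_j^{1/n}+c$.
\end{lemma}

\begin{proof}
The sequences $t_j/(t_j+c)$ and $c/(t_j+c)$ have arithmetic means summing to one. Hence their geometric means sum to at most one, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:member}]
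Since $A_i$ is independent of $\sample$, we may treat it as fixed. Choose a comparator $f_\circ\in\Fk$, not depending on $\sample$, with $\excess_\circ:=\excess(f_\circ\circ A_i)\leq a(A_i)+r$. For $f\in\Fk$ define
\[
g_f(x,y):=\loss(f(A_i(x)),y)-\loss(f_\circ(A_i(x)),y),\qquad q_f:=e^{-\lambda g_f}.
\]
Write $\hat g$ and $\hat q$ for these functions when $f=\hat f_i$, and let $\hat\excess:=\excess(\hat f_i\circ A_i)$.

We first check that Lemma \ref{lem:product} applies to $\Q:=\{q_f:f\in\Fk\}$. As $|\lambda g_f|\leq1/8$, each $q_f$ takes values in $[1/2,3/2]$. Given $2n$ points $(x_j,y_j)$, apply Assumption \ref{as:cover} to $u_j=A_i(x_j)$ with $s=2n$ and $\epsilon=1/(\Lip n^2)$. The resulting cover has at most $N$ elements, and it approximates each $f$ by some $f'$ to within $\sqrt{2n}\,\epsilon$ at every $u_j$. By Assumption \ref{as:lipschitz} and $\lambda\leq1/8$, we have $|q_f-q_{f'}|\leq\frac32\lambda\Lip\sqrt{2n}\,\epsilon\leq1/(2n)$ at all $2n$ points. Hence the non-negative random variable
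\[
\Pi:=\prod_{j\in[n]}\bigl\{1+\hat q(Z_j)-P(\hat q)\bigr\}
\]
satisfies $\E[\Pi]\leq eN$.

Next we bound $\Pi$ from below on the event $\{\Delta_i>0\}$. On this event $\hat\excess\geq\max\{r,\excess_\circ\}$. Since $\hat g$ is the difference of two excess losses relative to $\phi^*$, Assumption \ref{as:bernstein} gives
\[
P(\hat g^2)\leq2\CB\bigl(\hat\excess^\alpha+\excess_\circ^\alpha\bigr)\leq4Kr^{\alpha-1}\hat\excess=\frac{\hat\excess}{2\lambda}.
\]
Combining this with \eqref{eq:exp} and $P(\hat g)=\hat\excess-\excess_\circ$, we obtain
\[
1-P(\hat q)\geq\lambda P(\hat g)-\lambda^2P(\hat g^2)\geq\lambda\bigl(\tfrac12\hat\excess-\excess_\circ\bigr)\geq\lambda(\Delta_i+\opt_i)>0 .
\]
On the other hand, $\frac1n\sum_{j\in[n]}\hat g(Z_j)\leq\opt_i$ by the definition of $\opt_i$, so
\[
\prod_{j\in[n]}\hat q(Z_j)^{1/n}\geq e^{-\lambda\opt_i}\geq1-\lambda\opt_i .
\]
Lemma \ref{lem:gm}, with $t_j=\hat q(Z_j)$ and $c=1-P(\hat q)$, now shows that $\Pi^{1/n}\geq1+\lambda\Delta_i$.

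Thus $(1+\lambda\Delta_i)^n\leq1+\Pi$ whether or not $\Delta_i>0$. Taking expectations gives the bound $1+eN\leq4N$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}\label{sec:complete}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $r>0$ by $r^{2-\alpha}=\log(8N/\delta)/n$. If $r>1$ then \eqref{eq:explicit} is immediate, because no excess risk exceeds $b\leq K$. So suppose that $r\leq1$. Then $k\log2\leq\log N<n$, so $k<2n$ and Proposition \ref{prop:member} applies with this $r$.

Let $\bar\Delta:=\frac1m\sum_{i\in[m]}\Delta_i$. Since $t\mapsto(1+\lambda t)^n$ is convex on $[0,\infty)$, we have $\E[(1+\lambda\bar\Delta)^n]\leq4N$. By Markov's inequality and \eqref{eq:exp}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:event1}
1+\lambda\bar\Delta\leq(8N/\delta)^{1/n}=\exp(r^{2-\alpha})\leq1+2r^{2-\alpha},
\qquad\text{and hence}\qquad\bar\Delta\leq16Kr .
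\end{equation}
The variables $a(A_i)/b$ are independent, lie in $[0,1]$ and have mean $\psi_P(k)/b$. So \eqref{eq:exp} gives
\[
\E\exp\Bigl(\sum_{i\in[m]}\frac{a(A_i)}{b}\Bigr)\leq\Bigl(1+\frac{2\psi_P(k)}{b}\Bigr)^m\leq\exp\Bigl(\frac{2m\psi_P(k)}{b}\Bigr).
\]
By Markov's inequality again, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:event2}
\frac1m\sum_{i\in[m]}a(A_i)\leq2\psi_P(k)+\frac{b\log(2/\delta)}{m}.
\end{equation}
Finally, Assumption \ref{as:quasi} and the definition of $\Delta_i$ yield
\[
\excess(\hat\phi_{n,k,m})\leq\frac{\Lqc}{m}\sum_{i\in[m]}\excess(\hat f_i\circ A_i)
\leq2\Lqc\Bigl\{\bar\Delta+\frac1m\sum_{i\in[m]}a(A_i)+r+\opt\Bigr\}.
\]
With probability at least $1-\delta$ both \eqref{eq:event1} and \eqref{eq:event2} hold, and substituting them proves \eqref{eq:explicit}. The bound \eqref{eq:original} follows, since $1/(2-\alpha)\leq1$, $\log(2/\delta)\leq2\log_+(1/\delta)$ and
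\[
\log(8N/\delta)\leq\Ccn\{4+\log(\beta\Lip)\}\cdot\{k\log_+(n)+\log_+(1/\delta)\}.\qedhere
\]
\end{proof}

\section{Conclusions}

We have derived the general upper bound for compressive ensembles from one symmetrisation, the inequality of arithmetic and geometric means, and Markov's inequality. The variance of the loss enters only through the population quantity $P(\hat q)$, where the Bernstein-Tsybakov condition applies directly. This is why no localisation is needed. The classification and regression rates of \citet[Theorems 3 and 6]{RK} use the general bound only through its statement, so the present proof can be substituted there without other changes.

A cover at a single scale suffices because the entropy in Assumption \ref{as:cover} is logarithmic and the target bound already contains a factor of $\log_+(n)$. We have bypassed, and not reproved, the integrated local Rademacher inequality of \citet[Theorem 9]{RK}, which also applies to richer classes. It would be interesting to know whether a multi-scale form of Lemma \ref{lem:product} gives sharp rates for such classes.

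\end{document}
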